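# On the Weierstrass Condition for Differential Inclusions at Non-Lipschitz Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal control of a differential inclusion with a state constraint and an arbitrary closed endpoint set. The right-hand side, or a part of it, is assumed to be pseudo-Lipschitz with tempered growth near the optimal velocity. Ioffe proved that the Euler–Lagrange inclusion then holds together with the Weierstrass condition at all pseudo-Lipschitz velocities, and asked whether continuity would suffice. We extend the Weierstrass condition to a larger class of velocities. It contains the whole velocity set if the right-hand side is lower semicontinuous in the state and its affine hull is Lipschitz. We also prove a converse. For a bounded lower semicontinuous mapping that is pseudo-Lipschitz at the reference velocity and has affine hull of constant dimension, the full Weierstrass condition holds in all problems built from linear copies of the mapping only if this hull is Lipschitz. In particular, Ioffe's question has a negative answer.

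**Keywords** Optimal control · Differential inclusion · Weierstrass condition · Euler–Lagrange inclusion · Lipschitz selection

**Mathematics Subject Classification** 49K21 · 49J53 · 49J52 · 54C65

## 1 Introduction

Let $\bar x(\cdot)$ be an optimal trajectory of a differential inclusion $\dot x\in F(t,x)$. The Euler–Lagrange inclusion for the adjoint arc $p(\cdot)$ involves $F$ only near the optimal velocity. The Weierstrass condition $\langle p(t),u-\dot{\bar x}(t)\rangle\le0$ compares this velocity with remote ones. Our purpose is to find out which $u$ may be used in the comparison when the endpoint set is an arbitrary closed set and transversality is expressed by the limiting normal cone.

Theorem 3.3 of Ioffe [1] admits the velocities at which $F(t,\cdot)$ is pseudo-Lipschitz, and their limits. Section 6 of [1] asks whether it is enough that $d(u,F(t,\cdot))$ be continuous. Under essentially the hypotheses of [1], we prove the following.

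- The Weierstrass condition holds at every velocity carried by a multiscale approximation of $F(t,\cdot)$ that we call a *cascade* (Theorem 3.1). This covers the velocities of [1]. It covers *all* velocities when $F(t,\cdot)$ is lower semicontinuous near $\bar x(t)$ and its affine hull is Lipschitz. The last requirement is automatic if $F(t,\bar x(t))$ lies in no hyperplane.
- For a bounded right-hand side, no such theorem can reach beyond the closed cone generated by the Lipschitz selections of its convex hull (Theorem 3.2). The counterexamples use only copies of the given mapping and dummy variables.
- The two results give necessary and sufficient conditions in two cases: bounded lower semicontinuous mappings of constant affine dimension, and an isolated optimal velocity accompanied by a bounded convex branch (Theorem 3.3). In particular, every bounded continuous function that is not Lipschitz near the origin produces a negative answer to the question of [1].

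The idea of the first proof is to fix a scale and freeze the comparison velocities, so that they no longer depend on the state. Ekeland's principle then gives either approximate multipliers or an exact solution of the frozen problem with a smaller cost. This resembles the optimality alternative used in [1]. In the second case we halve the scale and repeat, as in the Lyusternik–Graves iteration. If the process never stopped, it would converge to a feasible trajectory better than $\bar x(\cdot)$.

Several other ingredients are borrowed. Cascades are a state-dependent version of the in-approximations of convex integration, and our argument for strong convergence of velocities comes from that theory [12,13]. The usefulness of convex hulls with interior points for nonconvex inclusions is familiar from the Baire category method [14]. Choosing values scale by scale is akin to the continuity notions for relations in [15]. The decoupling of the state by a quadratic penalty follows Clarke [2]. The converse rests on the finiteness principle of Fefferman and Shvartsman [16].

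Let us recall the earlier work. Loewen and Rockafellar [4] treated unbounded convex-valued inclusions under a pseudo-Lipschitz hypothesis. Convexity was removed by Ioffe [5] and by Vinter and Zheng [6]. Clarke [2] localized the hypothesis to a ball around the optimal velocity and obtained the Weierstrass condition in that ball. Ioffe [1] included state constraints and the pseudo-Lipschitz velocities outside the ball. Accounts of the theory are given in [3,7].

A second line of work, going back to Łojasiewicz, allows comparison velocities that are only continuous or lower semicontinuous in the state [8,9]. It relies on topological arguments and describes the endpoint constraint by differentiable functions or approximating cones. The difference between the two lines is discussed in [10]. Bressan [11] showed that the set separation theorem needed to merge them is false. His example is the closest precedent for our converse, which shows that an obstruction occurs whenever suitable Lipschitz selections are missing.

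Section 2 collects the tools and introduces cascades. Section 3 states the results, and Sections 4 and 5 contain the proofs. Section 6 describes what remains open.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, $B(x,r)=x+rB$, and $d(x,Q)$ for the distance to $Q$, with $d(x,\emptyset)=\infty$. The smallest closed convex cone containing $Q\cup\{0\}$ is $\overline{\operatorname{cone}}\,Q$. The norm in $W^{1,1}$ is $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$. Throughout,
$$\sigma_j=2^{-j}.$$
The notation $dp=q\,dt+\gamma\,d\mu$ means $p(t)=p(0)+\int_0^tq\,ds+\int_{[0,t)}\gamma\,d\mu$. In this case we set $p(T+)=p(T)+\gamma(T)\mu(\{T\})$.

### 2.1 Subdifferentials and the Maximum Principle

The symbols $\partial$ and $N$ denote the limiting subdifferential and normal cone. We use the closedness of their graphs and the sum and maximum rules [17]. If $S$ is closed and $e\notin S$, every element of $\partial d(\cdot,S)(e)$ is a unit normal to $S$ at a point nearest to $e$ ([17], Example 8.53).

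If $g(t,x)$ is Lipschitz in $x$ uniformly in $t$, we set
$$\partial^>g(t,x)=\operatorname{conv}\{\lim\gamma_m:\ \gamma_m\in\partial g(t_m,\cdot)(x_m),\ (t_m,x_m)\to(t,x),\ g(t_m,x_m)>0\}.$$
This mapping is bounded and has a closed graph. If $g$ is upper semicontinuous, it is empty wherever $g<0$.

**Proposition 2.1** ([3], Theorem 9.3.1) *Let $(X^*,a^*)$ minimize $\phi(X(0),X(T))$ subject to*
$$\dot X=f(t,X,a),\quad a(t)\in A(t),\quad k(t,X(t))\le0\ \ \forall t,\quad (X(0),X(T))\in C.$$
*Assume that the graph of $A$ and the maps $f(\cdot,X,\cdot)$ are Lebesgue$\times$Borel measurable, and that $f(t,\cdot,a)$ is Lipschitz on bounded sets, uniformly in $t$ and $a\in A(t)$. Let $\phi$ be Lipschitz, $C$ closed, and $k$ upper semicontinuous and Lipschitz in $X$ uniformly in $t$.*

*Then there are $\lambda_0\ge0$, a measure $\mu\ge0$ and a function $P$ with $dP=Q\,dt+\gamma\,d\mu$, not all three zero, such that $\gamma(t)\in\partial^>k(t,X^*(t))$ $\mu$-a.e.,*
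$$(P(0),-P(T+))\in\lambda_0\partial\phi(X^*(0),X^*(T))+N(C,(X^*(0),X^*(T))),$$
*and, for almost every $t$, $-Q(t)\in\operatorname{conv}\partial\langle P(t),f(t,\cdot,a^*(t))\rangle(X^*(t))$ and $a^*(t)$ maximizes $\langle P(t),f(t,X^*(t),\cdot)\rangle$ on $A(t)$.*

### 2.2 Lipschitz Properties of Set-Valued Mappings

A mapping $H:\mathbb R^k\rightrightarrows\mathbb R^l$ is *pseudo-Lipschitz* at $(\bar x,u)\in\operatorname{Graph}H$ if, for some $R$ and $\delta>0$,
$$H(x)\cap B(u,\delta)\subset H(x')+R|x-x'|B\tag{1}$$
for all $x,x'\in B(\bar x,\delta)$. If the values are closed, the graph is then closed near $(\bar x,u)$, and
$$(q,p)\in N(\operatorname{Graph}H,(\bar x,u))\ \Longrightarrow\ |q|\le R|p|\tag{2}$$
(see [1], Proposition 2.9). By a Lipschitz set-valued mapping we mean one that is Lipschitz in the Hausdorff metric.

We say that $H$ has a *Lipschitz affine hull* at $\bar x$ if $\operatorname{aff}H(x)=\operatorname{aff}\{f_0(x),\dots,f_d(x)\}$ near $\bar x$, where the $f_i$ are Lipschitz and $f_0(\bar x),\dots,f_d(\bar x)$ are affinely independent.

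**Proposition 2.2** ([16], Theorem 1.1) *Let $C$ map a metric space to nonempty compact convex subsets of $\mathbb R^l$. Suppose that, for some $\lambda>0$, the restriction of $C$ to every set of at most $2^l$ points has a $\lambda$-Lipschitz selection. Then $C$ has a Lipschitz selection.*

The next notion is central to the paper.

**Definition 2.1** A *cascade* in $H$ is a sequence of mappings $Z_j:\mathbb R^k\rightrightarrows\mathbb R^l$, with empty values allowed, for which there are $L$ and $\omega_j\to0$ such that $Z_j(x)\subset LB$ and
$$Z_j(x)\subset\operatorname{conv}Z_{j+1}(x')+L\sigma_jB\qquad\text{if }|x-x'|\le\sigma_j,\tag{3}$$
$$Z_j(x)\subset H(x')+\omega_jB\qquad\text{if }|x-x'|\le2\sigma_j.\tag{4}$$
The cascade *carries* $u$ at $\bar x$ if $d(u,\operatorname{conv}Z_j(\bar x))\to0$. We denote by $\mathcal U(H,\bar x)$ the closure of the set of vectors carried at $\bar x$ by cascades in $H$.

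Thus a Lipschitz estimate is needed only from one scale to the next, and only up to convexification. The approach to $H$ itself may be arbitrarily slow. The set $\mathcal U(H,\bar x)$ grows with $H$. Also, for linear maps $\Phi$ and $\Pi$,
$$\Phi\,\mathcal U(H,0)\subset\mathcal U(\Phi\circ H\circ\Pi,0),\tag{5}$$
as one sees from the cascade $\Phi Z_{j-s}(\Pi x)$, where $2^s\ge\|\Pi\|$.

**Proposition 2.3** *A vector $u\in H(\bar x)$ belongs to $\mathcal U(H,\bar x)$ in each of the following cases.*

(a) *$d(u,H(x))\to0$ as $x\to\bar x$, and (1) holds for those $x,x'\in B(\bar x,\delta)$ for which $x'-x$ lies in a fixed cone with nonempty interior. This is so, in particular, if $H$ is pseudo-Lipschitz at $(\bar x,u)$.*

(b) *$u=f(\bar x)$ for a Lipschitz selection $f$ of $H$ defined near $\bar x$.*

(c) *$H$ is lower semicontinuous on a neighborhood of $\bar x$ and has a Lipschitz affine hull at $\bar x$.*

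*Proof* Let $\bar x=0$. All values of $Z_j$ not specified below are empty.

(a) Choose $e$ such that $B(e,1)$ lies in the cone, and put $R'=R(1+|e|)$. For large $j$ and $|x|\le\delta/2-2\sigma_j$, set
$$Z_j(x)=H(x-2\sigma_je)\cap B(u,\delta-2R'\sigma_j).$$
If $|x-x'|\le\sigma_j$, then $(x'-2\sigma_{j+1}e)-(x-2\sigma_je)\in\sigma_jB(e,1)$. So (1) gives $Z_j(x)\subset Z_{j+1}(x')+R'\sigma_jB$. If $|x-x'|\le2\sigma_j$, then $x'-(x-2\sigma_je)\in2\sigma_jB(e,1)$, which gives (4). Finally, $d(u,Z_j(0))\to0$.

(b) Apply (a) to $x\mapsto\{f(x)\}$.

(c) Put $\Psi(x,c)=f_0(x)+\sum_{i=1}^d c_i(f_i(x)-f_0(x))$. For $x$ in a small open ball $O$ around zero, $\Psi(x,\cdot)$ is an affine bijection of $\mathbb R^d$ onto $\operatorname{aff}H(x)$. Hence
$$\tilde H(x)=\{c:\ |c|<\rho,\ \Psi(x,c)\in H(x)\}$$
is lower semicontinuous on $O$. Take $\rho$ so large that $\operatorname{conv}\tilde H(0)$ has interior points and contains the preimage of $u$. It suffices to show that $\Psi(0,c^0)$ is carried by a cascade for each interior point $c^0$.

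By lower semicontinuity, the sets
$$\Omega=\{(x,c):x\in O,\ c\in\operatorname{int}\operatorname{conv}\tilde H(x)\},\qquad\Omega_\nu=\{(x,c)\in\Omega:d(c,\tilde H(x))<1/\nu\}$$
are open. If $(x,c)\in\Omega$, then $c$ is a convex combination of finitely many $c'$ with $(x,c')\in\Omega_\nu$. Indeed, write $c$ as a convex combination of points of $\tilde H(x)$ and apply to them a slight contraction centered at $c$.

We construct finite families $\mathcal F_\nu$ of pairs $(Q,c)$, where $Q$ is a closed ball. Let $\mathcal F_0$ consist of one pair $(Q,c^0)$, with $Q$ centered at zero and $Q\times\{c^0\}\subset\Omega$. Given $\mathcal F_{\nu-1}$, compactness and the Lebesgue covering lemma yield a finite family $\mathcal F_\nu$ of pairs with $Q'\times\{c'\}\subset\Omega_\nu$, and an integer $j_\nu$ larger than the preceding ones, such that
$$c\in\operatorname{conv}\{c':(Q',c')\in\mathcal F_\nu,\ B(x,2\sigma_{j_\nu})\subset Q'\}\quad\text{for all }(Q,c)\in\mathcal F_{\nu-1},\ x\in Q.$$
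For $\nu\ge1$ and $j_\nu\le j<j_{\nu+1}$, set
$$Z_j(x)=\{\Psi(x,c):(Q,c)\in\mathcal F_\nu,\ B(x,2\sigma_j)\subset Q\}.$$
If $(Q,c)$ occurs here and $|x-x'|\le\sigma_j$, then $B(x',2\sigma_{j+1})\subset Q$. So $\Psi(x',c)\in\operatorname{conv}Z_{j+1}(x')$, whether or not $j+1=j_{\nu+1}$. Since $\Psi$ is bounded and Lipschitz on $O\times\rho B$, we obtain (3), and (4) with $\omega_j$ of order $\sigma_j+1/\nu$. Finally, $\Psi(0,c^0)\in\operatorname{conv}Z_j(0)$ for all $j\ge j_1$. □

### 2.3 Measurability

As in [1], a mapping $F:[0,T]\times\mathbb R^n\rightrightarrows\mathbb R^n$ is *measurable* if its graph is Lebesgue$\times$Borel measurable. We use the measurable projection and selection theorems ([19], Chapter III).

Let $\Gamma_j=(8n)^{-1}\sigma_j\mathbb Z^n$. Every point of $\mathbb R^n$ is within $\sigma_j/16$ of this lattice.

**Proposition 2.4** *Let $F$ be measurable and closed-valued. For $i=1,2,\dots$ there are a measurable set $T_i\subset[0,T]$, an integer $L_i\ge1$, a vector $u_i$, a number $\delta_i>0$, and finite sets*
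$$Z^i_j(t,\xi)\subset\Gamma_j\cap L_iB\qquad(t\in T_i,\ j\ge L_i,\ \xi\in\Gamma_j),$$
*measurable in $t$, with the following properties.*

(a) *$Z^i_j(t,\xi)\subset\operatorname{conv}Z^i_{j+1}(t,\xi')+L_i\sigma_jB$ if $\xi'\in\Gamma_{j+1}$ and $|\xi-\xi'|\le\sigma_j$.*

(b) *$\sup\{d(w,F(t,x)):\xi\in\Gamma_j,\ w\in Z^i_j(t,\xi),\ |x-\xi|\le2\sigma_j\}\to0$ as $j\to\infty$.*

(c) *$d(u_i,\operatorname{conv}Z^i_j(t,0))\le\delta_i$.*

(d) *For almost every $t$, every $u\in\mathcal U(F(t,\cdot),0)$ and every $\delta>0$, there is $i$ with $t\in T_i$ and $|u-u_i|\le\delta_i\le\delta$.*

*Proof* After discarding a null set of times, we may assume that the graph of $F$ is Borel. A Borel set with $\sigma$-compact sections has a Borel projection ([20], Theorem 18.18), so $(t,x)\mapsto d(w,F(t,x))$ is Borel. Its supremum over $x$ in a fixed ball is therefore Lebesgue measurable in $t$.

Let $(L_i,u_i,\delta_i)$ enumerate all triples consisting of a positive integer, a rational vector and a positive rational. For fixed $i$, the families of sets $Z_j(\xi)\subset\Gamma_j\cap L_iB$ form a countable product of finite sets, which is a compact metrizable space. Conditions (a) and (c) define a closed subset of it. The supremum in (b) is a countable supremum of measurable functions of $(t,Z)$. Thus the set of pairs $(t,Z)$ satisfying (a)–(c) is Lebesgue$\times$Borel measurable. Let $T_i$ be its projection and $Z^i$ a measurable selection.

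To verify (d), take a rational $\delta'\le\delta$, and take a rational vector $u'$ and a carried vector, both within $\delta'/4$ of $u$. Restrict each $Z_j$ of the carrying cascade to $\Gamma_j$, and round its values to $\Gamma_j$. The resulting family satisfies (a)–(c) for the triple $(L,u',\delta')$ if $L$ is large. □

## 3 Statements of the Problem and Main Results

We consider the problem
$$\begin{aligned}&\text{minimize }\ \ell(x(0),x(T))\\&\text{s.t. }\ \dot x\in F(t,x),\quad(x(0),x(T))\in S,\quad g(t,x(t))\le0\ \ \forall t\in[0,T].\end{aligned}\tag{OC}$$
Local solutions are understood in the norm of $W^{1,1}$. We fix a feasible $\bar x(\cdot)$ and $\bar\varepsilon>0$, and make the following assumptions.

**(H₁)** $\ell$ is Lipschitz near $(\bar x(0),\bar x(T))$, and $S$ is closed.

**(H₂)** $g$ is upper semicontinuous on $\{(t,x):|x-\bar x(t)|\le\bar\varepsilon\}$ and Lipschitz in $x$ on this set, with one constant for all $t$.

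**(H₃)** $F$ and $F_0$ are measurable and closed-valued, $F_0(t,x)\subset F(t,x)$, and $\dot{\bar x}(t)\in F_0(t,\bar x(t))$ a.e. There are a measurable $r(t)>0$, a summable $R(t)\ge0$ and $\eta\in(0,1)$ such that, for almost every $t$ and all $x,x'\in B(\bar x(t),\bar\varepsilon)$,
$$\begin{aligned}&F_0(t,x)\cap B(\dot{\bar x}(t),r(t))\subset F_0(t,x')+R(t)|x-x'|B,\\&F_0(t,x)\cap B(\dot{\bar x}(t),(1-\eta)r(t))\ne\emptyset.\end{aligned}$$

The setting of [1] is $F_0=F$, with $r(\cdot)$ bounded away from zero. (The Lipschitz condition on $g$ is written there for almost all $t$, but is used for all $t$.) Put
$$G(t)=\operatorname{Graph}F_0(t,\cdot),\qquad U(t)=\mathcal U(F(t,\cdot),\bar x(t)).$$

**Theorem 3.1** *Assume (H₁)–(H₃), and let $\bar x(\cdot)$ be a local solution of (OC). Then there are $\lambda\ge0$, a measure $\mu\ge0$ supported on $\{t:g(t,\bar x(t))=0\}$, and a function $p$ with $dp=q\,dt+\gamma\,d\mu$, where $q$ is summable and $\gamma(t)\in\partial^>g(t,\bar x(t))$ $\mu$-a.e., such that*

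(i) $\lambda+\sup_t|p(t)|+\mu([0,T])=1$;

(ii) $(p(0),-p(T+))\in\lambda\partial\ell(\bar x(0),\bar x(T))+N(S,(\bar x(0),\bar x(T)))$;

(iii) $q(t)\in\operatorname{conv}\{q:(q,p(t))\in N(G(t),(\bar x(t),\dot{\bar x}(t)))\}$ *a.e.*;

(iv) $\langle p(t),u-\dot{\bar x}(t)\rangle\le0$ *for all $u\in U(t)$, a.e.*

By Proposition 2.3(a), this contains Theorem 3.3 of [1]. Part (c) of the same proposition gives the following.

**Corollary 3.1** *Assume in addition that, for almost every $t$, $F(t,\cdot)$ is lower semicontinuous near $\bar x(t)$ and has a Lipschitz affine hull at $\bar x(t)$. Then (iv) holds for all $u\in F(t,\bar x(t))$. The assumption on the affine hull is satisfied whenever $F(t,\bar x(t))$ lies in no hyperplane.*

The neighborhoods and constants in the corollary may depend on $t$ in any way. For a simple illustration, minimize $-x(T)$ subject to $x(0)=0$ and $\dot x\in\{0,1+\sqrt{|x|}\}$. The nonoptimal arc $x\equiv0$ satisfies the conditions of [1], but it is rejected by Corollary 3.1.

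**Remark 3.1** One may take $F_0=\{f\}$, where $f(t,x)$ is a measurable selection of $F$ that is $R(t)$-Lipschitz in $x$ and satisfies $f(t,\bar x(t))=\dot{\bar x}(t)$. Then (iii) becomes $-q(t)\in\operatorname{conv}\partial\langle p(t),f(t,\cdot)\rangle(\bar x(t))$. Under the assumptions of Corollary 3.1, this is a maximum principle of Łojasiewicz type with an arbitrary closed endpoint set.

We turn to the converse. Call $H:\mathbb R^k\rightrightarrows\mathbb R^l$ a *model* if it has bounded range, closed values and a Borel graph, $0\in H(0)$, and $H$ is pseudo-Lipschitz at $(0,0)$. A problem (OC) is *built on $H$* if $\bar x\equiv0$ is a local solution, (H₁)–(H₃) hold with $F_0=F$, and
$$F(t,x)=\Phi(t)H(\Pi(t)x)$$
with injective linear maps $\Phi(t)$ and surjective linear maps $\Pi(t)$. So, at each time, $F(t,\cdot)$ is $H$ up to linear changes of variables and dummy variables. We introduce two sets.

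- $W(H)$ consists of all $u\in\mathbb R^l$ such that every problem built on $H$ has multipliers satisfying (i)–(iii) and $\langle p(t),\Phi(t)u\rangle\le0$ a.e.
- $\Lambda(H)$ consists of the values at zero of the Lipschitz selections of $\operatorname{conv}H(\cdot)$ defined near zero. We use this notation for any set-valued mapping.

**Theorem 3.2** *For every model $H$,*
$$\overline{\operatorname{cone}}\;\mathcal U(H,0)\subset W(H)\subset\overline{\operatorname{cone}}\,\Lambda(H).\tag{6}$$
*More precisely, let $u\notin\overline{\operatorname{cone}}\,\Lambda(H)$. Then there is a problem built on $H$, without state constraints, with piecewise constant $\Phi,\Pi$ and a convex piecewise linear cost, in which zero is a global solution and all multipliers satisfying (i)–(iii) have $\lambda>0$ and $\langle p(t),\Phi(t)u\rangle>0$ on an interval.*

**Theorem 3.3** (a) *Let $H$ be a model. Suppose that $H$ is lower semicontinuous and $\dim\operatorname{aff}H(\cdot)$ is constant near zero. Then $H(0)\subset W(H)$ if and only if $H$ has a Lipschitz affine hull at zero.*

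(b) *Let $H(\xi)=\{0\}\cup(\{1\}\times C(\xi))$, where $C$ has bounded range, closed convex values and a Borel graph. Then $(1,u)\in W(H)$ if and only if $u$ lies in the closure of $\Lambda(C)$.*

**Remark 3.2** Let $h:\mathbb R\to\mathbb R$ be bounded and continuous, and let $H(\xi)=\{(0,0),(1,h(\xi))\}$. By (b), $(1,h(0))\in W(H)$ exactly when $h$ is Lipschitz near zero. For any other $h$, the problem constructed in Section 5 satisfies the hypotheses of [1], all the functions $d(u,F(t,\cdot))$ are continuous, and the full Weierstrass condition fails. This answers the question in Section 6 of [1] in the negative. The function $h$ may even be everywhere differentiable.

## 4 Proof of Theorem 3.1

After translations we may assume that $\bar x\equiv0$ and $\ell(0,0)=0$. The change of time $\tau=\int_0^t(1+R)\,ds$ preserves the hypotheses, the $W^{1,1}$ norm and the conclusions. So we may also assume that $R(t)\le1$.

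Choose $\varepsilon_0\le\bar\varepsilon$ and $K\ge1$ such that zero is optimal among feasible arcs with $\|x\|_{1,1}\le\varepsilon_0$, $\ell$ is $K$-Lipschitz on $\varepsilon_0B\times\varepsilon_0B$, and $g(t,\cdot)$ is $K$-Lipschitz on $\varepsilon_0B$. By composing with the projections onto these sets, we regard $\ell$ and $g(t,\cdot)$ as globally $K$-Lipschitz. Fix the objects given by Proposition 2.4, and set $K_1=K+\sqrt T+1$.

Most of the work goes into an approximate form of the theorem.

**Proposition 4.1** *For every integer $m\ge1$ and every $\delta>0$ there are $\lambda\ge0$, a measure $\mu\ge0$, a function $p$ with $dp=q\,dt+\gamma\,d\mu$, an arc $x$ with $\|x\|_\infty\le\delta$, a point $c\in S\cap\delta B$, a vector $\zeta\in N(S,c)$, and a set $\Delta$ of measure at most $\delta$, such that*

(A) *$\lambda+|\zeta|+\mu([0,T])+\|q\|_2=1$, $|p|\le K_1$ and $|q|\le6K_1$;*

(B) *$(p(0),-p(T+))\in\lambda\partial\ell(x(0),x(T))+\zeta+\delta B$, and $\gamma(t)\in\partial^>g(t,x(t))$ $\mu$-a.e.;*

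(C) *for $t\notin\Delta$, $(q(t),p(t))$ is within $\delta$ of the normal cone to $G(t)$ at some point of $G(t)\cap\delta B$;*

(D) *$\langle p(t),u_i\rangle\le K_1\delta_i+\delta$ for $i\le m$ and $t\in T_i\setminus\Delta$.*

*Proof* **1. Stages.** Let $L=\max_{i\le m}L_i$, and fix $0<\varepsilon<\min\{\varepsilon_0,1/8\}$. Put
$$s_j=\frac{\varepsilon^2\sigma_j}{1+T},\qquad I_j=\{t:\eta r(t)<2\sigma_j\}.$$
The sets $I_j$ decrease, and their measures tend to zero. Choose $j_0\ge L$ so large that $h=\sigma_{j_0}$ satisfies
$$Lh+\frac2\eta\operatorname{meas}I_{j_0}\le\frac{\varepsilon^2}{8K(1+T)},\qquad\Big(3+L+\frac{2(1+T)}\eta\Big)h\le\varepsilon.\tag{7}$$
Set
$$\rho(t)=\min\{r(t),2h/\eta\},\qquad\theta(e)=\max\{\ell(e)+s_{j_0},\,d(e,S)\}.$$

A *stage of order $j\ge j_0$* consists of arcs $x_j,y_j$ and measurable functions $\xi_j(t)\in\Gamma_j$ and $i_j(t)\in\{0,\dots,m\}$ with the following properties.

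- (S₁) $\|y_j-x_j\|_\infty\le s_j$ and $\|\xi_j-x_j\|_\infty\le\sigma_j/4$.
- (S₂) $\theta(x_j(0),x_j(T))\le s_j$, and $g(t,x_j(t))\le s_j$ for all $t$.
- (S₃) Almost everywhere on $I_j$, $i_j=0$ and $\dot x_j=0$.
- (S₄) Almost everywhere on $E_j=\{t\notin I_j:i_j(t)=0\}$, we have $(y_j(t),\dot x_j(t))\in G(t)$ and $|\dot x_j(t)|\le\rho(t)-2\sigma_j$.
- (S₅) For almost every $t$ with $i=i_j(t)\ne0$, we have $t\in T_i$ and $\dot x_j(t)\in Z^i_j(t,\xi_j(t))$.

The zero functions form a stage of order $j_0$. Starting from it, we construct further stages for as long as possible. They will satisfy $i_{j+1}=i_j$ wherever $i_j\ne0$, and
$$\|x_{j+1}-x_j\|_\infty\le\sigma_j/4,\qquad\|\xi_{j+1}-\xi_j\|_\infty\le\sigma_j,\qquad\operatorname{meas}\{i_{j+1}\ne i_j\}\le\varepsilon\sigma_j.\tag{8}$$
In particular, $\|x_j\|_\infty\le h/2$, $\|y_j\|_\infty\le h$ and $\operatorname{meas}\{i_j\ne0\}\le h/2$.

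**2. The frozen problem.** Suppose the stage of order $j$ has been constructed, and write $\sigma=\sigma_j$. Controls are triples $a=(i,y,w)$. Put $a_j=(i_j,y_j,\dot x_j)$. For $t\notin E_j$, let $A(t)=\{a_j(t)\}$. For $t\in E_j$, let $A(t)$ consist of the triples
$$\begin{aligned}&(0,y,w)&&\text{with }(y,w)\in G(t),\ |y-y_j(t)|\le\sigma,\ |w-\dot x_j(t)|\le\sigma,\\&(i,y_j(t),w)&&\text{with }1\le i\le m,\ t\in T_i,\ w\in\operatorname{conv}Z^i_j(t,\xi_j(t)).\end{aligned}$$
In the first line $|y|\le2h<\varepsilon_0$ and $|w|<\rho(t)\le r(t)$, and $G(t)$ is closed in this region by (H₃). So $A(\cdot)$ is measurable, closed-valued and uniformly bounded.

For $t\in E_j$ and $i=0$, put
$$D(t,x,a)=|x-y|^2,\qquad\beta(t,a)=4K_1\big(|w-\dot x_j(t)|-\sigma/2\big)^+.$$
In all other cases put $D=\beta=0$.

The pairs $z=(x(0),a(\cdot))$, where $a(\cdot)$ is a measurable selection of $A(\cdot)$, form a complete metric space with distance $d(z,z')=|x(0)-x'(0)|+\|a-a'\|_1$. Each pair determines an arc by $\dot x=w$. Consider the continuous nonnegative functionals
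$$\psi(z)=\max\Big\{\theta(x(0),x(T)),\ \max_tg(t,x(t)),\ \Big(\int_0^TD\,dt\Big)^{1/2}\Big\},\qquad J(z)=\psi(z)+\int_0^T\beta\,dt.$$
At $z_j=(x_j(0),a_j)$ we have $J(z_j)\le\varepsilon^2\sigma$. Ekeland's principle gives a point $z^*$, with control $a^*=(i^*,y^*,w^*)$ and arc $x^*$, such that
$$d(z^*,z_j)\le\varepsilon\sigma\qquad\text{and}\qquad z^*\text{ minimizes }J+\varepsilon d(\cdot,z^*).\tag{9}$$
In particular, $\|x^*-x_j\|_{1,1}\le\varepsilon\sigma$ and $\operatorname{meas}\{i^*\ne i_j\}\le\varepsilon\sigma$.

**3. If $\psi(z^*)=0$, there is a next stage.** In this case $\theta(x^*(0),x^*(T))=0$, $g(t,x^*(t))\le0$, and $y^*=x^*$ a.e. on $E_j\cap\{i^*=0\}$. Set $i_{j+1}=i^*$ and $y_{j+1}=x^*$. Let $\xi_{j+1}(t)$ be a measurably chosen point of $\Gamma_{j+1}$ nearest to $x^*(t)$. Then $|\xi_{j+1}-\xi_j|\le\sigma/32+\varepsilon\sigma+\sigma/4\le\sigma$.

Define a measurable function $v$ as follows.

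- If $i=i^*(t)\ne0$, let $v(t)$ be the point of $\operatorname{conv}Z^i_{j+1}(t,\xi_{j+1}(t))$ nearest to $w^*(t)$. By Proposition 2.4(a), $|v(t)-w^*(t)|\le L\sigma$.
- If $t\in I_j\setminus I_{j+1}$, choose $v(t)\in F_0(t,x^*(t))$ with $|v(t)|\le(1-\eta)r(t)$. Here $w^*(t)=0$ and $2\sigma_{j+1}\le\eta r(t)<2\sigma$. Hence $|v(t)|\le2\sigma/\eta$ and $|v(t)|\le\rho(t)-2\sigma_{j+1}$.
- Otherwise, let $v(t)=w^*(t)$. If $t\notin I_j$, then again $|v(t)|\le\rho(t)-2\sigma_{j+1}$.

By (7), $\|v-w^*\|_1\le s_{j+1}/(4K)$. Consequently, $\|v-\dot x_j\|_1\le\sigma$.

It remains to remove the convex hull. Take a dyadic partition of $[0,T]$ that refines those used at earlier stages and has mesh at most $s_{j+1}/(8KL)$. Let $M_j$ be the operator of averaging over its intervals. We take the partition so fine that $\|M_j\dot x_j-\dot x_j\|_1\le\sigma$.

In each interval, split $\{i^*\ne0\}$ into finitely many measurable pieces on which $Z^{i^*(t)}_{j+1}(t,\xi_{j+1}(t))$ is a fixed finite set. The mean of $v$ over a piece lies in the convex hull of that set. We can therefore replace $v$ on the piece by a function with values in the set and with the same integral. Call the result $v'$, and put $x_{j+1}(t)=x^*(0)+\int_0^tv'\,ds$.

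Since $|v'-v|\le2L$ and $M_jv'=M_jv$, we have $\|x_{j+1}-x^*\|_\infty\le s_{j+1}/(2K)$. Thus (S₁)–(S₅) hold for $j+1$, and (8) holds. We also record that
$$\|M_j\dot x_j-\dot x_j\|_1\le\sigma_j,\qquad\|M_j(\dot x_{j+1}-\dot x_j)\|_1\le\sigma_j.\tag{10}$$

**4. The construction stops.** Suppose that it does not. By (8), the equi-Lipschitz arcs $x_j$ converge uniformly to an arc $x$, with $\|x-x_j\|_\infty\le\sigma_j/2$. We have $M_jM_{j'}=M_j$ for $j'\ge j$, and $M_j$ does not increase the $L^1$ norm. Summing the second inequality in (10) and adding the first therefore gives
$$\|M_j\dot x-\dot x_j\|_1\le3\sigma_j.$$
Since $M_j\dot x\to\dot x$ in $L^1$, it follows that $\dot x_j\to\dot x$ in $L^1$, and almost everywhere along a subsequence.

For almost every $t$, one of two cases occurs. If $i_j(t)=0$ for all $j$, then $t\in E_j$ for large $j$, and (S₄) and (H₃) give
$$d(\dot x_j(t),F(t,x(t)))\le|y_j(t)-x(t)|\to0.$$
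Otherwise, $i_j(t)$ is eventually a nonzero constant. Since $|\xi_j(t)-x(t)|\le2\sigma_j$, the same distance tends to zero by (S₅) and Proposition 2.4(b).

Hence $\dot x(t)\in F(t,x(t))$ a.e. By (S₂), $x$ is feasible and its cost is at most $-s_{j_0}<0$. But
$$\|x\|_{1,1}\le(1+L+2T/\eta)h\le\varepsilon_0,$$
which contradicts optimality.

**5. Multipliers.** We have reached a stage at which $s^*=\psi(z^*)>0$. Write the minimization in (9) as a control problem with states $x,s,\chi,\chi'$ and dynamics
$$\dot x=w,\qquad\dot s=0,\qquad\dot\chi=D,\qquad\dot\chi'=\beta+\varepsilon|a-a^*(t)|.$$
Its cost is $s(0)+\varepsilon|x(0)-x^*(0)|+\chi'(T)$, and its constraints are
$$\theta(x(0),x(T))\le s(0),\quad\chi(T)\le s(T)^2,\quad\chi(0)=\chi'(0)=0,\quad g(t,x)-s\le0.$$
Apply Proposition 2.1. The normals to the first two constraints have the forms $\alpha(\vartheta,-1)$ and $\nu(1/(2s^*),-1)$, where $\vartheta\in\partial\theta(e)$ and $e=(x^*(0),x^*(T))$. Here $\alpha,\nu\ge0$, and each vanishes if its constraint is inactive.

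The adjoint equation and transversality for $s$ give $\lambda_0=\alpha+\mu([0,T])+\nu$. If $\lambda_0=0$, all multipliers vanish. So we may take $\lambda_0=1$. The adjoint variable $p$ of $x$ then satisfies
$$dp=q\,dt+\gamma\,d\mu,\qquad(p(0),-p(T+))\in\alpha\vartheta+\varepsilon B.$$
Here $q=\nu(x^*-y^*)/s^*$ on $E_j\cap\{i^*=0\}$ and $q=0$ elsewhere, so $\|q\|_2=\nu$. Since $s^*>0$, we have $\gamma(t)\in\partial^>g(t,x^*(t))$ $\mu$-a.e. For almost every $t$, the control $a^*(t)$ maximizes
$$\langle p(t),w\rangle-\frac\nu{2s^*}D(t,x^*(t),a)-\beta(t,a)-\varepsilon|a-a^*(t)|\tag{11}$$
on $A(t)$.

If $\alpha>0$, then $\theta(e)=s^*>0$, so $d(\cdot,S)$ can be active in $\theta$ only when $e\notin S$. The maximum rule thus gives $\alpha\vartheta\in\lambda\partial\ell(e)+\zeta$ with $\lambda+|\zeta|=\alpha$, where $\zeta$ is normal to $S$ at a point $c$ nearest to $e$. We have $\|x^*\|_\infty\le h$ and $|c|\le4h\le\varepsilon$. This proves (B), with $x=x^*$ and with $\varepsilon$ in place of $\delta$, and the equality in (A). Moreover,
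$$|p|\le K\alpha+\varepsilon+K\mu([0,T])+\sqrt T\le K_1.$$

**6. Pointwise analysis.** We ignore null sets of times and omit the argument $t$. Let $t\in E_j$ and $i^*=0$. Since $|x^*-y_j|\le\sigma/2$, (H₃) provides $w'\in F_0(t,x^*)$ with $|w'-\dot x_j|\le\sigma/2$. Comparing $a^*$ with $(0,x^*,w')$ in (11), we get
$$\beta(t,a^*)\le\tfrac32K_1\sigma+3\varepsilon\sigma<2K_1\sigma.$$
Hence $|w^*-\dot x_j|<\sigma$. By (H₃), we may now move $y^*$ a small distance $\tau$ toward $x^*$, and move $w^*$ by at most $\tau$, while staying in $A(t)$. Then (11) gives $|q|\le K_1+4K_1+2\varepsilon\le6K_1$. This completes (A).

Let $\Delta$ consist of the times at which $t\notin E_j$ or $|a^*-a_j|\ge\sigma/2$. By (7), (9) and Chebyshev's inequality, $\operatorname{meas}\Delta\le3\varepsilon$. For $t\notin\Delta$ we have $i^*=0$ and $|(y^*,w^*)|\le\varepsilon$. Near $(y^*,w^*)$, the function $\beta$ vanishes and the only constraint is $(y,w)\in G(t)$. So (11) and the sum rule give
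$$(q,p)\in N(G(t),(y^*,w^*))+\varepsilon B.$$

Finally, let $t\in T_i\setminus\Delta$ with $i\le m$. Apply Proposition 2.4(c) at $j_0$, and then Proposition 2.4(a) along $0=\xi_{j_0},\dots,\xi_j$. This yields $w\in\operatorname{conv}Z^i_j(t,\xi_j)$ with $|w-u_i|\le\delta_i+2Lh$. Comparing $a^*$ with $(i,y_j,w)$ in (11), we obtain
$$\langle p,u_i\rangle\le K_1(\delta_i+2Lh+2h/\eta)+\varepsilon(m+L+2)\le K_1\delta_i+\varepsilon(2K_1+m+L+2).$$
All the assertions follow if $\varepsilon$ is chosen small enough. □

**End of the proof of Theorem 3.1.** Apply Proposition 4.1 with $\delta=2^{-m}$, and mark the resulting objects by the subscript $m$. Almost every $t$ lies in only finitely many of the sets $\Delta_m$.

Along a subsequence, $\lambda_m\to\lambda$, $\zeta_m\to\zeta\in N(S,0)$, $p_m(0)$ converges, and $q_m\to q$ weakly in $L^2$. We may also assume that the images of $\mu_m$ under $t\mapsto(t,\gamma_m(t))$ converge weak$^*$ to a measure $\pi$ on $[0,T]\times KB$. Since $\partial^>g$ has a closed graph, $\pi$ is concentrated on the graph of $\partial^>g(\cdot,0)$.

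Let $\mu$ be the time marginal of $\pi$, and let $\gamma(t)$ be the barycenter of its conditional measure at $t$. Then $\gamma(t)\in\partial^>g(t,0)$ $\mu$-a.e., so $\mu$ is supported on the closed set $\{t:g(t,0)=0\}$. Also, $\mu_m\to\mu$ and $\gamma_m\mu_m\to\gamma\mu$ weak$^*$.

Define $p$ by $p(0)=\lim p_m(0)$ and $dp=q\,dt+\gamma\,d\mu$. Then $p_m(t)\to p(t)$ outside the atoms of $\mu$, and $p_m(T+)\to p(T+)$. So (B) gives
$$(p(0),-p(T+))\in\lambda\partial\ell(0,0)+\zeta,\tag{12}$$
which proves (ii).

By (C), for almost every $t$ all cluster points of the bounded sequence $q_m(t)$ lie in
$$Q(t)=\{q:(q,p(t))\in N(G(t),(0,0))\}.$$
This set is compact by (2). Mazur's theorem now gives $q(t)\in\operatorname{conv}Q(t)$ a.e., which is (iii).

By (D), $\langle p(t),u_i\rangle\le K_1\delta_i$ a.e. on $T_i$, for every $i$. Together with Proposition 2.4(d), this proves (iv).

Suppose, finally, that $\lambda$, $p$ and $\mu$ all vanish. Then $\zeta=0$ by (12). Also $Q(t)=\{0\}$ by (2), so $q_m\to0$ almost everywhere and hence in $L^2$. This contradicts the equality in (A). Multiplying the multipliers by a positive constant, we obtain (i). □

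## 5 The Converse: Proofs of Theorems 3.2 and 3.3

The endpoint set will be made from mappings of the following kind. They have small Lipschitz constants, yet they keep at least one of several copies of a given inclusion violated.

**Proposition 5.1** *Let $C:\mathbb R^k\rightrightarrows\mathbb R^l$ have compact convex, possibly empty, values. Suppose that $C$ has no Lipschitz selection on any neighborhood of zero, and let $M=2^l$. Then for every $\varepsilon>0$ there is an $\varepsilon$-Lipschitz mapping $\Xi:(\mathbb R^l)^M\rightrightarrows(\mathbb R^k)^M$, with nonempty compact values in $\varepsilon B$, such that*
$$(\xi_1,\dots,\xi_M)\in\Xi(z_1,\dots,z_M)\ \Longrightarrow\ z_i\notin C(\xi_i)\ \text{ for some }i.$$

*Proof* It is enough to obtain the two bounds with $M^3\varepsilon$ in place of $\varepsilon$. If $C(\xi)=\emptyset$ for some $\xi\in\varepsilon B$, take $\Xi\equiv\{(\xi,\dots,\xi)\}$. Otherwise, Proposition 2.2 gives a set $P\subset\varepsilon B$ of at most $M$ points on which $C$ has no $(4M^2/\varepsilon)$-Lipschitz selection. Adding points, we may assume that $P$ has exactly $M$ elements.

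**1. A hierarchy of sets.** Let $\mathcal P_{M-1}$ be the partition of $P$ into points. For $a=M-1,\dots,1$, let $b_a$ be the least distance between two blocks of $\mathcal P_a$, and form $\mathcal P_{a-1}$ by merging two blocks at this distance. Then $\mathcal P_0=\{P\}$, $b_1\ge\dots\ge b_{M-1}>0$, and the blocks of $\mathcal P_{a-1}$ have diameter at most $Mb_a$. Put $\tau_a=b_a/\varepsilon$.

Define closed sets by $Y_{M-1}(\{\xi\})=C(\xi)$ and, for $c\in\mathcal P_{a-1}$,
$$Y_{a-1}(c)=\{w:\ d(w,Y_a(c'))\le2M\tau_a\ \text{ for all }c'\in\mathcal P_a,\ c'\subset c\}.$$
We claim that $Y_0(P)=\emptyset$. Otherwise, start from a point of this set and pass to nearest points of the sets $Y_a(c')$, level by level. The result is a selection $f$ of $C$ on $P$. If $\xi$ and $\xi'$ are first separated in $\mathcal P_a$, then
$$|f(\xi)-f(\xi')|\le4M(\tau_a+\dots+\tau_{M-1})\le4M^2b_a/\varepsilon\le(4M^2/\varepsilon)|\xi-\xi'|.$$
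This contradicts the choice of $P$.

**2. The response to a path.** Let $z(s)=(z_1(s),\dots,z_M(s))$, $s\ge0$, be a 1-Lipschitz path with $z(0)=0$. For each index $i$ we maintain a chain of blocks $P=c_0\supset c_1\supset\dots\supset c_{M-1}$, with $c_a\in\mathcal P_a$.

A *revision from level $a$* at time $s$ consists in choosing successively, for $a'=a,\dots,M-1$, a block $c_{a'}\subset c_{a'-1}$ such that
$$d(z_i(s),Y_{a'}(c_{a'}))>2M\tau_{a'}.$$
We always take the first such block in a fixed ordering. The revision is possible whenever $z_i(s)\notin Y_{a-1}(c_{a-1})$. This condition always holds for $a=1$.

The chain is initialized at $s=0$ by a revision from level 1. It is then revised from level $a$ at the times
$$(i+\nu M)\tau_a,\qquad\nu=0,1,\dots,$$
with simultaneous revisions performed in order of increasing $a$. At any time $s$, the current block $c_a$ was chosen at most $M\tau_a$ earlier. Hence
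$$d(z_i(s),Y_a(c_a))>M\tau_a,\qquad a=1,\dots,M-1.\tag{13}$$
By induction, all scheduled revisions are possible.

Let $\hat\xi_i(s)$ be the point of $c_{M-1}$. A revision from level $a$ makes it jump by at most $\min\{Mb_a,2\varepsilon\}$. Replace each such jump, made at a time $s'$, by the same displacement spread linearly over $[s',s'+\tau_a)$. Call the resulting path $\xi_i(s)$. At most one displacement per level is in progress at any time. So $\xi_i$ is $M^2\varepsilon$-Lipschitz, and $|\xi_i|\le2M\varepsilon$.

For a fixed level, the intervals of displacement belonging to different indices are disjoint. There are $M$ indices and only $M-1$ levels. Thus at every time some index $i$ has no displacement in progress, and then $\xi_i(s)=\hat\xi_i(s)$. By (13), the pair $(z,\xi)=(z(s),\xi(s))$ satisfies
$$\xi_i\in P\quad\text{and}\quad d(z_i,C(\xi_i))\ge M\tau_{M-1}\qquad\text{for some }i.\tag{14}$$

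**3. The mapping.** Let $\Xi(z)$ be the closure of the set of all $\xi(s)$, taken over all paths and times with $z(s)=z$. Condition (14) is closed, so it holds for every $\xi\in\Xi(z)$.

The response $\xi(s)$ depends only on the path up to time $s$. We may therefore continue a path from $z$ along the segment to any $z'$, at unit speed. This shows that $\Xi(z)\subset\Xi(z')+M^3\varepsilon|z-z'|B$. Finally, $\Xi(z)\subset M^3\varepsilon B$. □

**Proof of Theorem 3.2.** The first inclusion in (6) follows from Theorem 3.1 and (5).

Let $u\notin\overline{\operatorname{cone}}\,\Lambda(H)$. Choose a vector $v$ such that $\langle v,u\rangle>0$ and $\langle v,\cdot\rangle\le0$ on $\Lambda(H)$. Scale it so that $\langle v,\cdot\rangle\le1$ on the range of $H$. For every $j\ge0$, the mapping
$$C_j(\xi)=\{w\in\operatorname{conv}H(\xi):\langle v,w\rangle\ge4^{-j-1}\}$$
has no Lipschitz selection near zero. Let $\Xi_j$ be given by Proposition 5.1 for $C_j$ and $\varepsilon=8^{-j}$.

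The state will be $x=(\xi,z)$, where $\xi=(\xi_1,\dots,\xi_{2M})\in(\mathbb R^k)^{2M}$ and $z=(z_1,\dots,z_{2M})\in(\mathbb R^l)^{2M}$. Put $\alpha(z)=\min_i\langle v,z_i\rangle$. Take a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[1/4,1]$ and vanishes outside $(1/8,2)$. Set
$$\Xi(z)=\Big(\sum_{j\text{ even}}\chi(4^j\alpha(z))\,\Xi_j(z_1,\dots,z_M)\Big)\times\Big(\sum_{j\text{ odd}}\chi(4^j\alpha(z))\,\Xi_j(z_{M+1},\dots,z_{2M})\Big).$$
In each sum, at most one coefficient is nonzero at any point. The $j$th term has Lipschitz constant $O(2^{-j})$ and vanishes near $z=0$. Hence $\Xi$ is Lipschitz and compact-valued, $\Xi(0)=\{0\}$, and the Lipschitz constant of $\Xi$ on $\delta B$ tends to zero with $\delta$. By (2), every normal to $\operatorname{Graph}\Xi$ at the origin has zero $z$-component.

Let $T=2M$. For $t\in[i-1,i)$, we require $\dot z_i\in H(\xi_i)$ and keep all other components constant. The problem is to
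$$\text{minimize }-\alpha(z(T))\quad\text{subject to}\quad z(0)=0,\quad\xi(T)\in\Xi(z(T)).$$
It satisfies (H₁)–(H₃) along the zero arc, with $g\equiv-1$ and constant $r$ and $R$.

Along a feasible arc, $\xi$ is constant and $z_i(T)\in\operatorname{conv}H(\xi_i)$. Suppose that $\alpha(z(T))>0$. Then $4^{-j-1}\le\alpha(z(T))\le4^{-j}$ for some $j\ge0$, so $z_i(T)\in C_j(\xi_i)$ for every $i$. But $\chi(4^j\alpha(z(T)))=1$. So one half of $\xi$ belongs to the value of $\Xi_j$ at the corresponding half of $z(T)$, which contradicts Proposition 5.1. Thus zero is a global solution.

Now let $\lambda$ and $p=(p_\xi,p_z)$ satisfy (i)–(iii); necessarily $\mu=0$. Since $F$ does not depend on $z$, the component $p_z$ is constant. By (2), $|\dot p_\xi|\le R|p_z|$. Transversality gives
$$p_\xi(0)=0,\qquad p_{z_i}=\lambda\kappa_iv,\qquad\text{where }\kappa_i\ge0,\ \ \sum_i\kappa_i=1.$$
If $\lambda=0$, then $p\equiv0$, contrary to (i). So $\lambda>0$. For an index $i$ with $\kappa_i>0$ we obtain
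$$\langle p(t),\Phi(t)u\rangle=\lambda\kappa_i\langle v,u\rangle>0\qquad\text{on }[i-1,i).\qquad\square$$

**Proof of Theorem 3.3.** (a) Sufficiency follows from Proposition 2.3(c) and (6).

For necessity, we first show that zero lies in the closure of $\Lambda(H)$. For small $\delta>0$, put
$$C(\xi)=\operatorname{conv}\big(\{0\}\cup\{(\delta-|w|)^+(1,w):w\in H(\xi)\}\big).$$
By (1), $C$ is Lipschitz near zero. The Steiner point of a compact convex set lies in its relative interior and is Lipschitz in the Hausdorff metric [18]. So the Steiner point $(\tau(\xi),f(\xi))$ of $C(\xi)$ is Lipschitz near zero, and $\tau(0)>0$. Then $f/\tau$ is a local Lipschitz selection of $\operatorname{conv}H$ with values in $\delta B$, as required.

Consequently, $\operatorname{aff}\Lambda(H)$ is a linear subspace. If $H(0)\subset W(H)$, then (6) shows that this subspace contains $H(0)$. It therefore equals $\operatorname{aff}H(0)$. Let $d$ be its dimension, and choose local Lipschitz selections $f_0,\dots,f_d$ of $\operatorname{conv}H$ that are affinely independent at zero. They remain affinely independent nearby. Since $\dim\operatorname{aff}H(\xi)=d$, they span $\operatorname{aff}H(\xi)$.

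(b) The mapping $H$ is a model. Sufficiency follows from Proposition 2.3(b) and (6).

Conversely, let $(\tau,f)$ be a local Lipschitz selection of $\operatorname{conv}H$. Either it vanishes at zero, or $\tau(0)>0$ and $f/\tau$ is a local Lipschitz selection of $C$. Thus $\Lambda(H)$ is contained in
$$\{0\}\cup\{\tau(1,c):\tau\ge0,\ c\in\overline{\Lambda(C)}\}.$$
This is a closed convex cone, because $\overline{\Lambda(C)}$ is compact and convex. It remains to apply (6). □

## 6 An Open Problem

We have not described $W(H)$ for an arbitrary model, and the second inclusion in (6) can be strict. For $\xi\in\mathbb R^2$, let
$$H(\xi)=\{0\}\cup\{(1,w)\in\mathbb R^3:\ |w|=1,\ \langle w,\xi\rangle=0\}.$$
The constant $(1,0,0)$ is a selection of $\operatorname{conv}H$. Consider minimizing $-x_0(T)$ subject to $(\dot x_0,\dot\xi)\in H(\xi)$, with zero initial state. Since $|\xi|$ is constant along trajectories, only the zero arc is feasible. All multipliers have $p\equiv(\lambda,0,0)$ with $\lambda>0$. Hence $(1,0,0)\notin W(H)$.

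The example also shows that $H$ cannot be replaced by $\operatorname{conv}H$ in (4). It would be interesting to find an intrinsic description of $W(H)$ outside the cases of Theorem 3.3, and to decide whether the first inclusion in (6) can be strict.

## 7 Conclusions

For problems with an arbitrary closed endpoint set that satisfy (H₁)–(H₃), the Weierstrass condition does not need the pseudo-Lipschitz property at the comparison velocity. Continuity alone, however, is not enough. For bounded lower semicontinuous models of constant affine dimension, the full condition holds in all problems built on the model exactly when the affine hull is Lipschitz. Within such a hull, the velocities may move with no modulus of continuity prescribed.
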